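\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{lem}{Lemma}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Winning at Non-Equiprobable Lotteries:\\ A Breakeven Bound for Syndicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Moffitt and Ziemba proved that buying one of each ticket beats an uncoordinated crowd in an equiprobable pure jackpot lottery with no take and no carryover pool. We extend their theorem to arbitrary known ticket probabilities, using whole tickets and a finite crowd. Suppose that $c\ge2$ bettors independently choose one ticket each from a common distribution, and that the least likely ticket has probability $p_{\min}>0$. Any whole number of dollars above $(1+cy)/(1-y)$, where $y=(1-p_{\min})^{c+1}$, can be bet by a randomized rule whose expected return is positive for every crowd distribution. The bound is exact for equiprobable lotteries. From a stake of $1/p_{\min}$ onward, randomly rounded proportional betting is such a rule. For a fixed lottery with $t$ tickets, the equilibrium gain on a stake $s$ is $(t-1)sc/(s+c)^2+O(1/(s+c))$.
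\end{abstract}

\section{Introduction}

A syndicate with a large enough stake can beat an uncoordinated crowd in any lottery whose jackpot equals the money wagered, however unequal the known ticket probabilities may be. Buying one of each ticket is not always the way to do it. Take a lottery with $500$ longshots of probability $1/2000$ and $500$ favorites of probability $3/2000$, played by $20{,}000$ people who independently bet \$1 each. If on average they put \$15 on each longshot and \$25 on each favorite, then a syndicate that buys all the tickets for \$1{,}000 expects to collect less than
\[
 \$21{,}000\left(\frac14\cdot\frac1{15}+\frac34\cdot\frac1{25}\right)=\$980 .
\]
Yet our main theorem shows that in this lottery every stake of two or more tickets can be placed with a positive expected return, whichever common distribution the crowd uses.

The main theorem of \citet{MZa} covers equiprobable lotteries. For unequal probabilities, those authors obtain a positive return by allowing fractions of tickets, and an equilibrium by letting both stakes tend to infinity. They leave open the conversion to whole tickets. Fractions make a real difference, because an arbitrarily thin slice of a ticket collects the entire jackpot when nobody else holds that ticket. With whole tickets, a small stake may be unable to win at all.

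We make three contributions. The first and main one is a winning condition for whole tickets and arbitrary probabilities (Theorem~\ref{T:main}). With no take or carryover and at least two crowd members, the syndicate wins as soon as its stake exceeds the equiprobable breakeven formula, evaluated at the probability of the least likely ticket. Thus, among lotteries in which every ticket has probability at least $1/t$, none needs a larger stake than the equiprobable lottery with $t$ tickets.

Second, the same theorem gives an exact equilibrium for each finite stake when the crowd seeks to minimize the syndicate's gain. It also gives an explicit winning rule for stakes of at least $1/p_{\min}$. That rule reduces to one of each ticket when a stake of $t$ is bet in an equiprobable lottery. A corollary allows a take and a carryover pool.

Third, we find the equilibrium gain up to an explicit error (Theorem~\ref{T:size}). The leading term depends on the number of tickets and on the two stakes, but not on the ticket probabilities.

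\section{Background and Related Work}

Expected values for large purchases of lottery tickets appear in \citet{CC} and in \citet{CE}, who call the purchase of one of each ticket the ``trump ticket.'' The work closest to ours is \citet{MZa}, whose model we adopt. Their Theorem~1 concerns an equiprobable lottery with $t$ tickets, no take and no carryover. It shows that uniform picks are the crowd's best defense, that the trump ticket has the best return among stakes $s\le t$, and that this return is positive. Their Proposition~1.1 puts the breakeven stake at $(1+cy)/(1-y)$ with $y=(1-1/t)^{c+1}$. Their Theorem~3 contains the fractional and asymptotic results described above. The companion paper \citep{MZb} applies the equiprobable theory to the Canadian 6/49 Lotto. It uses a Poisson recursion for jackpot shares, whose binomial counterpart is the starting point of our Appendix~\ref{A:round}.

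Proportional allocation as the solution of a game with divisible, deterministic budgets goes back to the advertising model of \citet{Friedman}. \citet{BM} study parimutuel equilibrium between one large bettor and a continuum of small ones. In neither model does the opposition make sampling errors, which are the source of the edge studied here.

Independent players who may collide on a prize are studied by \citet{CK}, \citet{Molina} and \citet{Nakajima}, with emphasis on symmetric equilibria among the individuals. \citet{AG} ask when a single lottery ticket is a good bet, and \citet{KS} design ways of selling tickets that reduce duplication. We know of no earlier bound on the stake with which whole tickets beat every crowd distribution in a non-equiprobable lottery.

We borrow two standard tools: systematic sampling \citep{Madow} and the minimax theorem \citep{Sion}. The latter says that a continuous function on a product of two compact convex sets has a saddle point if it is concave in the first argument and convex in the second.

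\section{Lotteries}\label{S:model}

The lottery has a single prize, divided equally among the winning tickets sold. If none was sold, nobody is paid. Our notation is:
\begin{itemize}
\item $t\ge2$, the number of different tickets, each priced at \$1.
\item $D$, the winning ticket, with known probabilities $P[D=i]=p_i>0$. The smallest and largest are $p_{\min}$ and $p_{\max}$.
\item $c\ge2$, the size of the crowd. Its members independently buy one ticket each, using a common probability vector $q$. They hold $K_i\sim\Bin(c,q_i)$ copies of ticket $i$.
\item $s\ge1$, the syndicate's stake, an integer. A \emph{portfolio} is a possibly random vector $(S_1,\dots,S_t)$ of nonnegative integers with sum $s$.
\item $n=s+c$, the betting pool, and $\alpha=s/n$, the syndicate's part of it.
\end{itemize}
The portfolio, the crowd's picks and the drawing are independent. Except in Corollary~\ref{C:take}, there is no take or carryover and the jackpot is $n$. The syndicate's expected gain is then $nE[S_D/(S_D+K_D)]-s$, where $0/0=0$. Its expected return is the expected gain divided by $s$. As in the proofs of \citet{MZa}, the crowd is treated as an opponent that chooses $q$ to minimize this gain. A guarantee against that opponent holds for every $q$.

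For $X\sim\Bin(c,u)$ and an integer $m\ge0$, put $\psi(m,u)=E[m/(m+X)]$. Extend $\psi(x,u)$ to real $x\ge0$ by linear interpolation. Thus $\psi(x,u)$ is the expected share of a holding of $x$ that is rounded up or down at random without bias. For $0\le x\le1$ we have $\psi(x,u)=xh(u)$, where
\begin{equation}\label{E:h}
 h(u)=E\left[\frac1{1+X}\right]=\int_0^1(1-uz)^c\,dz=\frac{1-(1-u)^{c+1}}{(c+1)u},\qquad h(0)=1.
\end{equation}
The function $h$ is decreasing and convex, and $uh(u)$ is strictly increasing. For $0<u<1$, define the \emph{breakeven function}
\[
 b(u)=\frac{1+c(1-u)^{c+1}}{1-(1-u)^{c+1}} .
\]
By \eqref{E:h},
\begin{equation}\label{E:b}
 s>b(u)\iff nu\,h(u)>1\iff(1-u)^{c+1}<\frac{s-1}{n}.
\end{equation}
These equivalences hold for real $s$ too. Since $h(u)>1/(1+cu)$ by Jensen's inequality, they give $1<b(u)<1/u$.

Finally, for any vector $x\ge0$ put
\[
 G(x,q)=\sum_{i=1}^t g_i,\qquad g_i=np_i\,\psi(x_i,q_i)-x_i .
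\]
Here $n$ remains $s+c$ even if the entries of $x$ do not sum to $s$. Let $\Delta_s$ be the set of $x\ge0$ whose entries do sum to $s$. Lemma~\ref{L:port} shows that on $\Delta_s$ the function $G$ is the expected gain of an actual portfolio.

\section{A $1000$ Number Lottery with Unequal Odds}

Return to the lottery of the Introduction, where $p_{\min}=1/2000$ and $p_{\max}=3/2000$. The longshots have total probability $1/4$, and the figure of \$980 follows from $h(u)<1/(cu)$. Theorem~\ref{T:main} says that every stake above $b(p_{\min})$ can be made to win, while no stake up to $b(p_{\max})$ wins against $q=p$. Table~\ref{Tab} evaluates both bounds. Whatever the size of the crowd, rounded proportional betting wins from \$2{,}000 onward.

\begin{table}[ht]
\centering
\caption{Stakes in the lottery with $500$ longshots and $500$ favorites.}\label{Tab}
\smallskip
\begin{tabular}{ccc}
\hline
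Crowd size $c$ & No edge against $q=p$ & An edge against every $q$\\
\hline
$1{,}000$ & $s\le287$ & $s\ge1{,}542$\\
$5{,}000$ & $s\le3$ & $s\ge448$\\
$10{,}000$ & $s=1$ & $s\ge69$\\
$20{,}000$ & $s=1$ & $s\ge2$\\
\hline
\end{tabular}
\end{table}

\subsection{Where the Edge Comes From}

The syndicate's share is convex in the crowd's holding and concave in its own. It therefore profits from the crowd's randomness and pays for its own rounding. On a ticket that it is sure to hold, the first effect is at least as large as the second, unless the crowd puts more than three quarters of its probability on that ticket.

A ticket that the syndicate holds only some of the time carries a further cost, since the jackpot may go unclaimed. By \eqref{E:b}, the condition $s>b(p_{\min})$ says that one copy of the least likely ticket is worth more than \$1 against a proportional crowd. The crowd can spoil that ticket by overbetting it, but it must then underbet others. The proof shows that the syndicate always recovers more on the underbet tickets than it loses.

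\section{General Lotteries without Carryover or Take}

Three lemmas prepare the main theorem.

\begin{lem}[Whole-Ticket Portfolios]\label{L:port}
The function $\psi(x,u)$ is concave in $x$. For $x>0$ it is strictly decreasing and strictly convex in $u$. For each $x\in\Delta_s$ there is a portfolio whose expected gain is $G(x,q)$ for every $q$. No portfolio with mean $x$ has a larger expected gain.
\end{lem}

\begin{proof}
For each $k\ge0$ the sequence $m/(m+k)$, $m=0,1,\dots$, is concave. This gives concavity in $x$, and Jensen's inequality then gives the last assertion.

For $m\ge1$, the sequence $\phi(k)=m/(m+k)$ has negative first differences and positive second differences. The first two derivatives of $E\phi(X)$ with respect to $u$ are averages of these differences, multiplied by $c$ and $c(c-1)$ respectively. This proves the claims about $u$.

The portfolio is obtained by systematic sampling. Draw one uniform number $U\in[0,1)$, put $C_0=0$ and $C_i=x_1+\dots+x_i$, and buy
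\begin{equation}\label{E:sample}
 S_i=\lfloor C_i+U\rfloor-\lfloor C_{i-1}+U\rfloor
\end{equation}
copies of ticket $i$. Then $\sum S_i=s$, $S_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ and $ES_i=x_i$.
\end{proof}

Write a holding $x\ge1$ as $m+\theta$ with $m=\lfloor x\rfloor$. Call the pair $(x,u)$ \emph{exceptional} if $\theta(1-\theta)>x(1-u)$.

\begin{lem}[The Cost of Rounding]\label{L:round}
Let $x\ge1$, $m=\lfloor x\rfloor$, $T=x+cu$ and $w=1-u$.
\begin{enumerate}[(a)]
\item If $(x,u)$ is not exceptional, then $\psi(x,u)\ge x/T$. This applies when $x$ is an integer and when $x=su$. The inequality is strict if $x=su$ with $s\ge2$ and $0<u<1$.
\item If $(x,u)$ is exceptional, then $xw<1/4$ and
\[
 \psi(x,u)\ge\frac xT-\frac{c}{m+c}\cdot\frac{1-4w}{4T^2}.
\]
\end{enumerate}
\end{lem}

\begin{lem}[The Critical Probability]\label{L:crit}
For $s\ge2$, define $u_0\in(0,1)$ by $nu_0h(u_0)=1$, and put $\beta=n^2u_0^2|h'(u_0)|/c$. Then
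\begin{equation}\label{E:beta}
 su_0<1,\qquad \frac{\beta c}{n}=\frac{1-su_0}{1-u_0},\qquad \frac12\le\beta\le1 .
\end{equation}
Moreover, for all $p\in(u_0,1]$ and $u\in[0,1]$,
\begin{equation}\label{E:tangent}
 np\,h(u)>1+\frac{\beta c(p-u)}{np}.
\end{equation}
\end{lem}

Lemmas~\ref{L:round} and~\ref{L:crit} are proved in Appendices~\ref{A:round} and~\ref{A:crit}.

\begin{thm}[Winning with Arbitrary Ticket Probabilities]\label{T:main}
Consider the lottery of Section~\ref{S:model}, with $c\ge2$, no take and no carryover. Fix an integer stake $s\ge1$.
\begin{enumerate}[(i)]
\item The whole-ticket game has an equilibrium. That is, there are $x^*\in\Delta_s$ and $q^*$ such that
\[
 G(x,q^*)\le G^*:=G(x^*,q^*)\le G(x^*,q)\quad\text{for all }x\in\Delta_s\text{ and all }q.
\]
The crowd's strategy $q^*$ is unique.
\item If $s>b(p_{\min})$, then $G^*>0$. The portfolio \eqref{E:sample} built from $x^*$ then has a positive expected return against every $q$.
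\item If $s\le b(p_{\max})$, then no portfolio has a positive expected return against $q=p$.
\item If $s\ge1/p_{\min}$, then the portfolio \eqref{E:sample} built from $x=sp$ has a positive expected return against every $q$.
\end{enumerate}
\end{thm}

\begin{proof}
Throughout we write
\[
 N_i=np_i,\qquad T_i=x_i+cq_i,\qquad \delta_i=c(p_i-q_i),
\]
so that $\sum N_i=n$ and $\sum\delta_i=0$. When discussing one ticket we drop the subscript and write $u$ for $q_i$.

\medskip\noindent Part (i). A saddle point exists by Lemma~\ref{L:port} and the minimax theorem. Every equilibrium strategy of the crowd minimizes $G(x^*,\cdot)$. A minimizer puts no mass on a ticket with $x_i^*=0$, since moving that mass to a ticket with $x_j^*>0$ would lower $G$. On the remaining coordinates $G(x^*,\cdot)$ is strictly convex. Hence the minimizer is unique.

\medskip\noindent Part (ii). By \eqref{E:b}, we have $s\ge2$ and $p_i>u_0$ for all $i$. We show that for each $q$ there is a vector $x\ge0$ with
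\begin{equation}\label{E:goal}
 \sum_i x_i\ge s\qquad\text{and}\qquad G(x,q)>0 .
\end{equation}
This is enough. Indeed, $G(\cdot,q)$ is concave and vanishes at $0$, so it stays positive when $x$ is scaled down into $\Delta_s$. Taking $q=q^*$ then gives $G^*>0$. There are three cases.

\smallskip\noindent\emph{Case 1: $su_0\le1/2$.} The syndicate copies the crowd, except that it buys one of each neglected ticket. Put $x_i=sq_i$ if $q_i\ge u_0$, and $x_i=1$ otherwise. Then $x_i\ge sq_i$ for all $i$, so $\sum x_i\ge s$. We claim that
\begin{equation}\label{E:case1}
 g\ge s(p-u),\quad\text{with strict inequality unless }u\in\{u_0,1\}.
\end{equation}

For $u\ge u_0$, the inequality says that $\psi(su,u)\ge\alpha$. If $su\le1$, then $\psi(su,u)=suh(u)\ge su_0h(u_0)=\alpha$, strictly when $u>u_0$. If $su>1$, Lemma~\ref{L:round}(a) applies.

Now let $u<u_0$. Then $nh(u)\ge1/u_0>s$. Also, \eqref{E:beta} gives
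\[
 nu_0|h'(u_0)|=\frac{\beta c}{nu_0}\ge\frac{1-su_0}{u_0}\ge s .
\]
Using $p>u_0$ and then the tangent to $h$ at $u_0$, we get
\[
 g-sp=p\bigl(nh(u)-s\bigr)-1>nu_0h(u)-su_0-1\ge s(u_0-u)-su_0=-su .
\]
This proves \eqref{E:case1}.

Some $q_i$ lies outside $\{u_0,1\}$. For if one entry is $1$ then another is $0$, and the entries cannot all equal $u_0$ because $tu_0<\sum p_i=1$. Summing \eqref{E:case1} therefore gives \eqref{E:goal}.

\smallskip\noindent\emph{Case 2: some entry of $q$, say $q_1$, is at least $1-u_0$.} For $i\ge2$ put $x_i=1$. Since $q_i\le u_0<p_i$, we have $g_i=N_ih(q_i)-1>0$ for these tickets. If $t-1\ge s$, then $x_1=0$ gives \eqref{E:goal}.

Otherwise put $x_1=m=s-t+1$, so that $1\le m\le s-1$ and $\sum x_i=s$. Let $B=m/T_1$. By Lemma~\ref{L:round}(a), $g_1\ge B(N_1-T_1)$. For $i\ge2$,
\[
 mq_i\le(s-1)u_0<1-u_0\le q_1,
\]
which implies $1/T_i>B$. If $N_i>T_i$, Lemma~\ref{L:round}(a) gives $g_i\ge(N_i-T_i)/T_i>B(N_i-T_i)$. If $N_i\le T_i$, then $g_i>0\ge B(N_i-T_i)$. Hence $G(x,q)>B\sum(N_i-T_i)=0$.

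\smallskip\noindent\emph{Case 3: $su_0>1/2$ and every $q_i<1-u_0$.} The syndicate tilts the proportional bet toward the underbet tickets:
\[
 x_i=\max\{0,\ sp_i+(1-\beta)\delta_i\}.
\]
Since $\sum\delta_i=0$, we have $\sum x_i\ge s$, and it suffices to prove for every ticket that
\begin{equation}\label{E:case3}
 g>\alpha\beta\delta .
\end{equation}

If $x=0$, then $\delta<0$ and $g=0$, so \eqref{E:case3} holds. If $0<x<1$, then \eqref{E:tangent} gives
\[
 g=x\bigl(Nh(u)-1\bigr)>\frac{x\beta\delta}{N}=\alpha\beta\delta+\frac{\beta(1-\beta)\delta^2}{N}\ge\alpha\beta\delta .
\]

Suppose that $x\ge1$. We have
\[
 T=N-\beta\delta,\qquad x-su=(n-\beta c)(p-u),\qquad x-\alpha T=\frac cn(x-su).
\]
It follows that
\begin{equation}\label{E:Q}
 \frac{Nx}{T}-x=\alpha\beta\delta+Q,\qquad
 Q=\frac{\beta\delta(x-\alpha T)}{T}=\frac{\beta c^2(x-su)^2}{n(n-\beta c)T}\ge\frac{c^2(x-su)^2}{2n^2T}.
\end{equation}
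If $(x,u)$ is not exceptional, Lemma~\ref{L:round}(a) gives $g\ge\alpha\beta\delta+Q$. Here $Q>0$ unless $x=su$. In that event $u=p\in(0,1)$, and the inequality of the lemma is strict. Either way \eqref{E:case3} holds.

If $(x,u)$ is exceptional, put $w=1-u$. Then $w>u_0>1/(2s)$ and $xw<1/4$. Hence $1\le x<s/2$, which forces $s\ge3$. Also $w<1/4$ and
\[
 su-x>\frac s2(1-2w)>0 .
\]
In particular $u>p$, so $N<T$. Combining Lemma~\ref{L:round}(b) with \eqref{E:Q} and $(1-2w)^2\ge1-4w$ gives
\[
 g-\alpha\beta\delta\ge\frac{1-4w}{4T}\left[\frac12\Bigl(\frac{sc}{n}\Bigr)^2-\frac{c}{c+1}\right].
\]
For $c=2$ we have $sc/n\ge6/5$, and the bracket is at least $18/25-2/3>0$. For $c\ge3$ we have $sc/n\ge3/2$, and the bracket exceeds $9/8-1>0$. This proves \eqref{E:case3} and completes part (ii).

\medskip\noindent Part (iii). Concavity gives $\psi(x,u)\le xh(u)$. By \eqref{E:b} and the monotonicity of $uh(u)$, we have $N_ih(p_i)\le1$ for all $i$. So every $g_i\le0$ when $q=p$.

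\medskip\noindent Part (iv). Now $x_i=sp_i\ge1$, $s\ge2$ and $T_i=N_i-\delta_i$. Therefore
\begin{equation}\label{E:chi}
 \sum_i\Bigl(\frac{N_ix_i}{T_i}-x_i\Bigr)=\sum_i\Bigl(\alpha\delta_i+\frac{\alpha\delta_i^2}{T_i}\Bigr)=\alpha\sum_i\frac{\delta_i^2}{T_i}.
\end{equation}
If no pair $(x_i,q_i)$ is exceptional, then $G(sp,q)$ is at least \eqref{E:chi}, which is positive unless $q=p$. When $q=p$, the strict form of Lemma~\ref{L:round}(a) gives $G(sp,p)>0$.

An exceptional pair has $q_i>3/4$, so there is at most one. Suppose it belongs to ticket $1$, and put $P=1-p_1$, $w=1-q_1$ and $m=\lfloor sp_1\rfloor$. The numbers $sp_1$ and $sP$ are at least $1$ and sum to $s$, so their product is at least $s-1$. Thus
\[
 w<\frac1{4sp_1}\le\frac{sP}{4(s-1)}\le\frac P2 .
\]
Consequently $\delta_1=-c(P-w)<-cP/2$ and $N_1<T_1$, while $n-T_1=sP+cw<P(s+c/2)$. Apply the Cauchy--Schwarz inequality to the tickets $i\ge2$ to get
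\[
 \alpha\sum_i\frac{\delta_i^2}{T_i}\ge\alpha\delta_1^2\Bigl(\frac1{T_1}+\frac1{n-T_1}\Bigr)=\frac{s\delta_1^2}{T_1(n-T_1)}>\frac{sPc^2}{4T_1(s+c/2)}.
\]
By Lemma~\ref{L:round}, $G(sp,q)$ falls short of \eqref{E:chi} by at most $c/(4(m+c)T_1)$. So it remains to check that $c\,sP(m+c)\ge s+c/2$. Since $m+1>sp_1$,
\[
 c\,sP(m+c)\ge c\bigl[(sP)(sp_1)+sP(c-1)\bigr]\ge2(s+c-2)\ge s+c/2 .\qedhere
\]
\end{proof}

Although the proof of part (ii) responds to each $q$ separately, the syndicate does not need to know $q$. Its strategy $x^*$ maximizes the concave function $\min_qG(x,q)$ on $\Delta_s$ and depends only on $p$, $s$ and $c$.

\begin{cor}[Sharpness]\label{C:sharp}
In an equiprobable lottery, $G^*>0$ if and only if $s>b(1/t)$. Hence the condition in Theorem~\ref{T:main}(ii) cannot be relaxed at $p_{\min}=1/t$, for any $t\ge2$ and $c\ge2$.
\end{cor}

\begin{proof}
Here $p_{\min}=p_{\max}$, so parts (ii) and (iii) cover every stake.
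\end{proof}

In the equiprobable case, uniqueness and symmetry force $q^*$ to be uniform. Averaging over permutations shows that $x_i^*=s/t$ is optimal. For $s\le t$ the equilibrium return is then $(s+c)h(1/t)/t-1$, which increases with $s$ and is positive at $s=t$. This recovers Theorem~1 of \citet{MZa}, with the $s$ different tickets chosen at random.

The next corollary restores the take and the carryover pool. It also lets the syndicate ignore extreme longshots when the carryover is large enough.

\begin{cor}[Take and Carryover]\label{C:take}
Let the jackpot be $J=a+(1-\tau)n$, where $a$ is the carryover pool and $\tau$ the take. Let $A$ be a set of at least two tickets, with total probability $P_A$. If
\[
 s>b\Bigl(\min_{i\in A}p_i/P_A\Bigr)\qquad\text{and}\qquad P_AJ\ge n,
\]
then some portfolio has a positive expected return against every $q$. When $A$ contains all the tickets, the conditions are $s>b(p_{\min})$ and $a/n\ge\tau$.
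\end{cor}

\begin{proof}
Take $x^*$ from Theorem~\ref{T:main}(ii) for the lottery on $A$ with probabilities $p_i/P_A$. Given $q$, choose a probability vector $q'$ on $A$ with $q_i'\ge q_i$ for all $i\in A$. Since $\psi$ is nonincreasing in $u$, the expected payoff is at least
\[
 J\sum_{i\in A}p_i\psi(x_i^*,q_i')>JP_A\frac sn\ge s .\qedhere
\]
\end{proof}

The condition $a/n\ge\tau$ is the one that \citet{MZa} obtained for fractional tickets.

\section{The Size of the Syndicate's Gain}

If the crowd's holdings are replaced by their means and fractions are allowed, proportional betting by both sides gives a gain of zero. The profit therefore lies in the next order of approximation, which we now identify.

\begin{thm}[The Equilibrium Gain]\label{T:size}
In the setting of Theorem~\ref{T:main}, put
\[
 \Gamma=\frac{(t-1)\,sc}{(s+c)^2},\qquad \varepsilon=\frac1{s+c}\sum_{i=1}^t\frac1{p_i}.
\]
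Then $G(sp,q)\ge\Gamma-49\varepsilon$ for every $q$, and $G(x,p)\le\Gamma+409\varepsilon$ for every $x\in\Delta_s$. In particular,
\[
 \Gamma-49\varepsilon\le G^*\le\Gamma+409\varepsilon .
\]
\end{thm}

Appendix~\ref{A:size} gives the proof. The constants have not been optimized, and the bounds are informative only for large pools. For fixed $p$ the error is $O(1/c)$, uniformly in $s$. So as the crowd grows, the largest expected gain that the syndicate can guarantee tends to $(t-1)/4$ dollars. It attains this limit by matching the crowd's stake and betting proportionally.

\section{Conclusion}

The edge that coordination gives in a lottery with no take does not depend on equal probabilities or on divisible tickets. Against at least two independent single-ticket bettors with a common distribution, every stake above $b(p_{\min})$ can be made to win. Rounded proportional betting does so from $1/p_{\min}$ onward. In a large enough pool the edge is worth about a quarter of a dollar for each ticket beyond the first, whatever the probabilities.

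Two questions remain. For stakes between $b(p_{\max})$ and $b(p_{\min})$, the sign of $G^*$ is determined by the saddle point in Theorem~\ref{T:main}(i), but we have no closed formula for it. We have also not treated crowds that contain coordinating groups or rival syndicates.

\appendix

\section{Proof of Lemma~\ref{L:round}}\label{A:round}

Let $\lambda=cu$ and $X'\sim\Bin(c-1,u)$. For integers $m\ge1$ put
\[
 f_m=\psi(m,u),\qquad r_m=E\Bigl[\frac1{m+X'}\Bigr],\qquad e_m=r_m-r_{m+1}=E\Bigl[\frac1{(m+X')(m+1+X')}\Bigr].
\]
The sequence $e_m$ is positive and decreasing. Conditioning on the last trial in $X$ gives the first identity below. The standard relation $E[X\phi(X)]=\lambda E[\phi(X'+1)]$ gives the second:
\begin{equation}\label{E:A1}
 f_m=mr_{m+1}+m(1-u)e_m,\qquad 1-f_m=\lambda r_{m+1}.
\end{equation}
Hence
\begin{equation}\label{E:A2}
 (m+\lambda)f_m=m+m(1-u)\lambda e_m,\qquad f_{m+1}-f_m=\lambda e_{m+1}.
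\end{equation}

We first show that
\begin{equation}\label{E:A3}
 e_{m+1}\le\frac1{(m+\lambda)(m+\lambda+u)}\qquad\text{if }m\ge0\text{ and }m+\lambda>0 .
\end{equation}
Put $d=1-(m+\lambda)r_{m+1}$. For $m\ge1$, adding the identities \eqref{E:A1} gives $d=m(1-u)e_m$. For $m=0$ we have $d=P[X=0]$. In both cases $d\ge m(1-u)e_{m+1}\ge0$, and so $r_{m+1}\le1/(m+\lambda)$. Next add the identities \eqref{E:A1} at $m+1$, and substitute $r_{m+2}=r_{m+1}-e_{m+1}$. The result is
\[
 1=(m+1+\lambda)r_{m+1}-\bigl(\lambda+(m+1)u\bigr)e_{m+1}.
\]
Therefore $r_{m+1}=d+(\lambda+(m+1)u)e_{m+1}\ge(m+\lambda+u)e_{m+1}$, which proves \eqref{E:A3}.

Now let $x=m+\theta\ge1$. Let $S$ equal $m+1$ with probability $\theta$ and $m$ otherwise. Its variance is $v=\theta(1-\theta)$. By the second identity in \eqref{E:A2},
\[
 E[(S+\lambda)f_S]=T\psi(x,u)+\mathrm{Cov}(S,f_S)=T\psi(x,u)+v\lambda e_{m+1}.
\]
By the first, the left side equals $x+(1-u)\lambda E[Se_S]$, and $E[Se_S]\ge xe_{m+1}$. Thus
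\begin{equation}\label{E:A4}
 T\psi(x,u)\ge x+(xw-v)\lambda e_{m+1}.
\end{equation}

This gives the inequality in (a). An integer $x$ has $v=0$. If $x=su$, take $Y\sim\Bin(s,u)$, which has mean $x$ and variance $xw$. Then
\[
 xw-v=E[(Y-m)(Y-m-1)]\ge0 .
\]
When $s\ge2$ and $0<u<1$, the variable $Y$ takes at least three values, so this expectation is positive. So is $\lambda e_{m+1}$, and the inequality in (a) is strict.

For (b), we have $w\le xw<v\le1/4$. Also $w<v\le1-\theta$, so $\theta<u$ and $T\le m+\lambda+u$. By \eqref{E:A3},
\[
 (v-xw)\lambda e_{m+1}\le\Bigl(\frac14-w\Bigr)\frac{\lambda}{(m+\lambda)T}\le\frac{1-4w}{4T}\cdot\frac{c}{m+c}.
\]
Substituting in \eqref{E:A4} finishes the proof. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{L:crit}}\label{A:crit}

By \eqref{E:h}, $(1-u_0)^{c+1}=(s-1)/n$. In terms of the odds $\omega=u_0/(1-u_0)$,
\[
 (1+\omega)^{c+1}=1+\frac{c+1}{s-1}=\prod_{j=0}^{c}\Bigl(1+\frac1{s-1+j}\Bigr).
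\]
Bernoulli's inequality gives $\omega<1/(s-1)$, which is $su_0<1$. Jensen's inequality for the convex function $\log(1+1/z)$ gives $\omega\ge1/(s-1+c/2)$. Since $s\ge2$, it follows that
\begin{equation}\label{E:B1}
 (s-1)\omega\ge\frac{s-1}{s-1+c/2}\ge\frac sn .
\end{equation}

Differentiating $uh(u)$ shows that $u|h'(u)|=h(u)-(1-u)^c$. Hence
\[
 \frac{\beta c}{n}=nu_0^2|h'(u_0)|=1-nu_0(1-u_0)^c=1-(s-1)\omega=\frac{1-su_0}{1-u_0}.
\]
With \eqref{E:B1}, this gives $\beta\le1$.

For the lower bound, note that $\beta=|h'(u_0)|/(c\,h(u_0)^2)$. With $\phi(z)=(1-u_0z)^c\le1$,
\[
 h(u_0)^2=2\int_0^1\phi(z)\int_0^z\phi(z')\,dz'\,dz\le2\int_0^1z(1-u_0z)^{c-1}dz=\frac2c|h'(u_0)| .
\]
So $\beta\ge1/2$.

Finally, put $\rho=u/p$. Since $p>u_0$ and $\rho p\le1$,
\[
 p\,h(u)=\int_0^p(1-\rho z)^c\,dz>\int_0^{u_0}(1-\rho z)^c\,dz=u_0h(\rho u_0).
\]
By convexity of $h$,
\[
 nu_0h(\rho u_0)\ge1+nu_0^2|h'(u_0)|(1-\rho)=1+\frac{\beta c}{n}(1-\rho).
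\]
The last two displays give \eqref{E:tangent}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{T:size}}\label{A:size}

We work with one ticket, writing $N=np$, $\lambda=cu$, $\delta=c(p-u)$ and $M=(1-\alpha)(1-p)\in[0,1]$. Summed over the tickets, $\alpha M$ gives $\Gamma$, $1/N$ gives $\varepsilon$, and $\delta$ gives $0$.

\subsection{The Syndicate Bets Proportionally}

Let $x=sp=\alpha N$. Let $S$ be its unbiased rounding, whose variance satisfies $v\le\min(x,1/4)$. Define $S^*$, independent of $X$, by $P[S^*=k]=kP[S=k]/x$, and put $Z=S^*+X$. Then
\[
 \psi(x,u)=xE[1/Z],\qquad \mu:=EZ=N-\delta+v/x\ge1 .
\]
The variable $Z$ is a constant plus a sum of independent Bernoulli variables. Its third central moment is therefore at most its variance, and its variance is at least $\lambda(1-u)$. On the positive axis, $1/z$ lies above its cubic Taylor polynomial at $\mu$. Hence
\[
 E[1/Z]\ge\frac1\mu+\frac{\lambda(1-u)(\mu-1)}{\mu^4}.
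\]
Put $y=N/\mu$ and $z=|1-y|$. Since $x(N-\mu)/\mu=\alpha(N-\mu)+\alpha(N-\mu)^2/\mu$, we obtain
\[
 g\ge\alpha\delta-\frac vN+\alpha H,\qquad H=\frac{Nz^2}{y}+y^3\Bigl(1-\frac1\mu\Bigr)\frac{\lambda(1-u)}{N}.
\]

If $y\ge2$, then $H\ge N/2\ge M-1/(2N)$. If $y<2$, use
\[
 \frac{\lambda(1-u)}{N}\ge\frac{cp(1-p)-|\delta|}{N}\ge M-\frac zy-\frac1N,
\]
together with $y^3\ge1-3z$ and $1/\mu=y/N$. This gives
\[
 H\ge\frac{Nz^2}{2}+M-3z-y^2z-\frac{y^3+y^4}{N}\ge M+\frac{Nz^2}{2}-7z-\frac{24}{N}\ge M-\frac{48.5}{N}.
\]
In both cases $g\ge\alpha\delta+\alpha M-49/N$. Summing over the tickets proves the lower bound.

\subsection{The Crowd Bets Proportionally}

Now $u=p$ and $\lambda=(1-\alpha)N$. Put $L(k)=N\psi(k,p)-(1-\alpha)k-\alpha^2N$. Since $\alpha^2n=\alpha s$, we have $G(x,p)=\sum_iL_i(x_i)$ for $x\in\Delta_s$. As $L$ is linear between integers, it suffices to prove
\begin{equation}\label{E:C1}
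 L(k)\le\alpha M+409/N\qquad\text{for all integers }k\ge0 .
\end{equation}
This is clear if $k=0$. It is also clear if $N<8$, because then $L(k)\le N\le64/N$.

Let $k\ge1$ and $N\ge8$, and put $T=k+\lambda$, $y=N/T$ and $z=|1-y|$. By \eqref{E:A2},
\[
 L(k)=(1-\alpha)\Bigl[-\frac{Nz^2}{y}+(1-p)Ny\,ke_k\Bigr].
\]
If $y\ge4$, then $z^2/y\ge9y/16$, while $ke_k\le1/(k+1)\le1/2$. So $L(k)\le0$.

If $y<4$, then $T>2$, and \eqref{E:A3} gives $e_k\le(T-1)^{-2}\le(1+6/T)/T^2$. Also $k/T=\alpha+(1-\alpha)(1-y)$. Considering $y\le1$ and $1<y<4$ separately shows that $y^2k/T\le\alpha+5z$. Therefore
\[
 Ny\,ke_k\le\frac{y^2k}{T}+\frac{6y^3}{N}\le\alpha+5z+\frac{384}{N}.
\]
Since $5z-Nz^2/4\le25/N$, inequality \eqref{E:C1} follows. \hfill$\blacksquare$

\end{document}
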